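\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}

\title{A Note on Sparsification by Bases:\\ The Trade-off with Conditioning for an Explicit Tight Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For infinitely many $p$ we construct a tight frame of $\R^p$ with redundancy $1+o(1)$, and a spanning family of signals with three nonzero frame coefficients each. For this family we give nearly matching bounds on the exponent of the sparsity that an arbitrary basis of condition number at most $\kappa$ can achieve. The least average number of nonzero coefficients lies between $p^{c/(\kappa^3\log 2\kappa)}/(4\log^3p)$ and $24\,p^{162/\kappa^3}$. For fixed $\kappa$, fixed $0<q<2$ and large $p$, the average of the $q$-th powers of the $\ell_q$-norms of the coefficients is also at least a power of $p$. Hence $\ell_1$-analysis recovers these signals exactly from $O(\log p)$ measurements, while basis pursuit in any basis of bounded condition number needs $p^{\Omega(1)}$. Some restriction on the condition number is necessary: the loss of sparsity disappears at $\kappa=(\log p)^{1/3+o(1)}$.
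\end{abstract}

Suppose that a signal $\beta\in\R^p$ is observed through $y=\Phi\beta$, where $\Phi\in\R^{n\times p}$ and $n$ is much smaller than $p$. Given a matrix $A$ for which $A\beta$ is sparse, one tries to recover $\beta$ as
\begin{equation}\label{eq:l1}
\hat\beta=\mbox{argmin}_{\gamma\in\R^p}\|A\gamma\|_1\quad\mbox{subject to}\quad \Phi\gamma=y.
\end{equation}
If $A$ is square and invertible, then $A\beta$ lists the coordinates of $\beta$ in a basis, and (\ref{eq:l1}) is basis pursuit \cite{CRT}.

Cand\`es, Eldar, Needell and Randall \cite{CENR} studied the choice $A=D^*$, where $D\in\R^{p\times d}$ is a tight frame with $DD^*=I$. Their D-RIP asks that
\[
(1-\delta_k)\|Dv\|_2^2\le\|\Phi Dv\|_2^2\le(1+\delta_k)\|Dv\|_2^2
\]
for all $k$-sparse $v$. A normalized Gaussian matrix with $O(k\log d)$ rows has a small $\delta_{2k}$ with high probability, and (\ref{eq:l1}) returns $\beta$ whenever $D^*\beta$ is $k$-sparse and $\delta_{2k}<0.08$. Baker \cite{Baker} relaxed this to $\delta_{2k}<2/3$ by the method of Cai and Zhang \cite{CZ}. Zhang and Li \cite{ZL} reached the sharp value $\sqrt2/2$.

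The first reason given in \cite{CENR} for using frames is that a sparsifying orthonormal basis may not exist. Exact orthogonality is more than compressed sensing needs, since a basis of bounded condition number serves equally well. So one should ask whether a tight frame can sparsify signals that no well-conditioned basis can, and how much conditioning must be given up to remove the redundancy.

The familiar obstructions do not answer this. The Balian--Low theorem and the topological obstruction to localized Wannier bases \cite{Ku} exclude only bases with a prescribed geometric structure. Indeed, Wilson bases get around the former and retain the sparsity of Gabor frames \cite{FGW}. Among bounds that assume no such structure, that of Cheon and Shader \cite{CS} concerns orthogonal matrices and is logarithmic per column. Kumar and Volk \cite{KV} construct Gram matrices with no sparse factor of any shape, which excludes tight frames along with bases. The lower bounds of Kelner, Koehler, Meka and Rohatgi \cite{KKMR} for preconditioned $\ell_1$-minimization rely on ill-conditioned measurements.

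In this note we answer the first question affirmatively, with an exponential gap in the number of measurements. For our example we also answer the second, up to a factor $\log2\kappa$ in the exponent. All logarithms written $\log$ are to base 2.

Let $m=2w$ be a positive even integer, and put
\[
N=2^m,\qquad d=2mN,\qquad p=d-N,
\]
so that $m\le\log p\le 2m$. We index the coordinates of $\R^d$ by $\Z_{2m}\times\{0,1\}^m$ and write $v=(v_t)_{t\in\Z_{2m}}$ with $v_t\in\R^N=(\R^2)^{\otimes m}$. Let $H_t$ apply $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to bit number $t$ modulo $m$, and define an orthogonal matrix $W$ by
\[
(Wv)_t=H_tv_{t-1}.
\]
The $H_t$ are commuting involutions, so $W^{2m}=I$. Hence
\[
Q=\frac1{2m}\sum_{r\in\Z_{2m}}W^r
\]
is the orthogonal projection onto the kernel of $I-W$. Its rank equals its trace, which is $N$. Put $P=I-Q$, and let $V$ be the range of $P$. Let the rows of $D\in\R^{p\times d}$ be any orthonormal basis of $V$. Then $DD^*=I$ and $D^*D=P$. Our signals are
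\[
\beta_j=D(I-W^*)e_j,\qquad j=1,\dots,d.
\]
They span $\R^p$ and have norm $\sqrt2$. The vector $D^*\beta_j=(I-W^*)e_j$ has three nonzero entries, so each signal is 3-sparse in both the analysis and the synthesis sense.

\begin{definition}
For $\kappa\ge1$, let $\A_\kappa$ be the set of $p\times p$ matrices whose singular values lie in $[1/\kappa,1]$, and put
\[
K(\kappa)=\min_{A\in\A_\kappa}\ \frac1d\sum_{j=1}^d\|A\beta_j\|_0 ,
\]
where $\|\cdot\|_0$ counts nonzero entries.
\end{definition}

Up to a scalar, $\A_\kappa$ consists of the coordinate maps of all bases of condition number at most $\kappa$. Orthonormal bases are the case $\kappa=1$.

\begin{theorem}\label{thm:exact}
There is an absolute constant $c>0$ such that, for the signals above and every $\kappa\ge1$,
\[
\frac{p^{\,c/(\kappa^3\log2\kappa)}}{4\log^3p}\ \le\ K(\kappa)\ \le\ 24\,p^{\,162/\kappa^3}.
\]
\end{theorem}

For bounded $\kappa$, a polynomial loss remains when sparsity is relaxed to compressibility.

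\begin{theorem}\label{thm:lq}
Fix $\kappa\ge1$ and $0<q<2$. There is $c(\kappa,q)>0$ such that, for all sufficiently large even $m$ and every $A\in\A_\kappa$,
\[
\frac1d\sum_{j=1}^d\|A\beta_j\|_q^q\ \ge\ p^{\,c(\kappa,q)}.
\]
\end{theorem}

\begin{corollary}\label{cor:cs}
With $A=D^*$ and $n=O(\log p)$ Gaussian measurements, {\rm(\ref{eq:l1})} recovers every $\beta_j$ with high probability. If instead $A\in\A_\kappa$, and $\Phi\in\R^{n\times p}$ is any matrix for which each $\beta_j$ is the unique solution of {\rm(\ref{eq:l1})} with $y=\Phi\beta_j$, then $n\ge K(\kappa)$. For fixed $\kappa$ this is $p^{\Omega(1)}$.
\end{corollary}

Some comments on these statements are in order. Theorem \ref{thm:exact} locates a threshold. For fixed $\epsilon>0$ and $\kappa\le(\log p)^{1/3-\epsilon}$, the number $K(\kappa)$ grows faster than every power of $\log p$, while for $\kappa\ge(\log p)^{1/3}$ it is bounded. Next, let $x_{\max(k)}$ keep the $k$ largest entries of $x$ in magnitude, and put $\sigma_k(x)=\|x-x_{\max(k)}\|_2$. For fixed $\kappa$ and $\rho>0$, Theorem \ref{thm:lq} excludes any estimate $\sigma_k(A\beta_j)\le p^{o(1)}k^{-\rho}$ valid for all $j$ and $k$.

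There is also a statement about matrix factorization. The Gram matrix of the signals is $L=(I-W)(I-W)^*$, which has rank $p$ and five nonzero entries per row. A $p\times d$ matrix $B$ satisfies $\kappa^{-2}L\preceq B^*B\preceq L$ exactly when $B=A[\beta_1,\dots,\beta_d]$ with $A\in\A_\kappa$. Thus $L$ has an exact factor with $3d$ nonzero entries, but for fixed $\kappa$ every approximate factor with independent rows has $d^{1+\Omega(1)}$. Graph Laplacians, in contrast, have approximate Cholesky factors of nearly linear size \cite{KS}.

The results have limits. The constants in the lower-bound exponents are small, and we have not optimized them. We prove no lower bound for approximation to a fixed accuracy. Our frame does not have a sparse Gram matrix $D^*D$, and we leave open what happens for frames that do.

The plan of the proof is as follows. If a basis makes the $\beta_j$ sparse, then its coordinate map nearly extends from $V$ to a sparse $p\times d$ matrix $S$. This matrix has a kernel of dimension at least $N$. Good conditioning forces the kernel to overlap the range of $Q$ by an amount of order $\kappa^{-2}$. It also lets a polynomial in $S^*S$ of degree about $\kappa$ produce sparse vectors close to the kernel. But sparse vectors are almost orthogonal to the range of $Q$. These two powers of $\kappa$ account for the cube.

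We need three lemmas. For $0\le r\le m$ we have
\begin{equation}\label{eq:powers}
(W^rv)_t=H_tH_{t-1}\cdots H_{t-r+1}v_{t-r},\qquad (W^{-r}v)_t=H_{t+1}\cdots H_{t+r}v_{t+r}.
\end{equation}
So every row and column of $W^{\pm r}$ has $2^r$ nonzero entries, each of modulus $2^{-r/2}$. By H\"older's inequality,
\begin{equation}\label{eq:flat}
\|W^rx\|_\infty\le2^{-|r|(1/a-1/2)}\|x\|_a\qquad(|r|\le m,\ 1\le a\le2).
\end{equation}
The eigenvalues of $W$ are $2m$-th roots of unity and $2\sin(\pi/2m)\ge2/m$, so
\begin{equation}\label{eq:gap}
\|Px\|_2\le\frac m2\|(I-W)x\|_2.
\end{equation}

\begin{lemma}\label{lem:unc}
For every $x\in\R^d$ and every integer $1\le u\le m$,
\[
\|Qx\|_2^2\le\frac um\|x\|_2^2+2^{-u/2}\|x\|_1^2.
\]
\end{lemma}

\begin{proof}
The left side is the average of $\langle x,W^rx\rangle$ over $-m<r\le m$. Each of the $2u-1$ terms with $|r|<u$ is at most $\|x\|_2^2$. By (\ref{eq:flat}), each other term is at most $2^{-u/2}\|x\|_1^2$.
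\end{proof}

The second lemma says that when $(I-W)v$ is sparse, $v$ can be replaced by a sparse vector with almost the same image under $I-W$.

\begin{lemma}\label{lem:lift}
Let $v\in\R^d$, $g=(I-W)v$ and $h=(I-W^w)v$. There is $s\in\R^d$ with the following properties.
\begin{enumerate}
\item Each entry of $s$ lies between $0$ and the corresponding entry of $h$.
\item $\sigma_{mk^2}(s)\le m\,\sigma_k(g)$ for every integer $k\ge0$.
\item For $1\le a<2$, both $\|s-h\|_\infty$ and $\|(I-W)s-g\|_\infty$ are at most $4m\,2^{-w(1/a-1/2)}\|g\|_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $E_+=\sum_{r=0}^{w-1}W^r$ and $E_-=-\sum_{r=1}^wW^{-r}$. Then $h=E_+g$. Let $h'=E_-g=(I-W^{-w})v$, and define, entry by entry,
\[
s=\mbox{sign}(h)\min(|h|,|h'|).
\]
The first property is clear.

By (\ref{eq:powers}), if $E_+e_{(t',x')}$ is nonzero at $(t,x)$, then $t$ is one of $t',\dots,t'+w-1$, and $x$ agrees with $x'$ on the bits $t+1,\dots,t+w$. If $E_-e_{(t'',x'')}$ is nonzero at $(t,x)$, then $x$ agrees with $x''$ on all the other bits. Hence the support of a column of $E_+$ meets the support of a column of $E_-$ in at most $w$ points. Write $g=g_{\max(k)}+g'$. Outside a set of at most $wk^2$ coordinates, one of $E_\pm g_{\max(k)}$ vanishes, and there $|s|\le|E_+g'|+|E_-g'|$. Both $E_\pm$ have operator norm at most $w$, so the second property follows.

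Let $\phi=2^{-w(1/a-1/2)}\|g\|_a$. Since $W^{4w}=I$,
\[
h'-h=(W^w-W^{3w})v=\sum_{r=w}^{3w-1}W^rg.
\]
Each exponent here is congruent modulo $2m$ to some $r'$ with $w\le|r'|\le m$. So (\ref{eq:flat}) gives $\|s-h\|_\infty\le\|h'-h\|_\infty\le m\phi$. Finally,
\[
(I-W)s-g=(I-W)(s-h)-W^wg,
\]
whose entries are at most $(1+\sqrt2)m\phi+\phi\le4m\phi$ in modulus.
\end{proof}

Given $A\in\A_\kappa$, let $v_1,\dots,v_p\in V$ be the rows of $R=AD$, and let $g_i,h_i,s_i$ be attached to $v_i$ by Lemma \ref{lem:lift}. These three vectors have $\ell_2$-norm at most 2. Moreover,
\begin{equation}\label{eq:transpose}
(g_i)_j=\langle v_i,(I-W^*)e_j\rangle=(A\beta_j)_i.
\end{equation}
The third lemma contains the main argument.

\begin{lemma}\label{lem:main}
Let $A\in\A_\kappa$, $1\le a<2$ and $\Lambda\ge m$. Suppose that $\|g_i\|_a\le\Lambda$ and $\|s_i\|_a\le\Lambda$ for all but at most $N/m$ indices $i$. Then $\log\Lambda\ge c(\kappa,a)\,m$ for some $c(\kappa,a)>0$. When $a=1$ one can take $c(\kappa,1)=c/(\kappa^3\log2\kappa)$, with $c$ absolute.
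\end{lemma}

\begin{proof}
We write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, and $[X]$ for the largest $\ell_1$-norm of a row or column of $X$. Then $\|X\|\le[X]$ and $[XX']\le[X][X']$. Put
\[
\alpha=\frac1a-\frac12,\qquad\eta=\frac{\alpha^2}{10},\qquad\theta=\frac{\eta}{600\kappa^2},\qquad u=\Big\lfloor\frac{\theta m}{2000}\Big\rfloor .
\]
Since $\log\Lambda\ge1$, there is nothing to prove if $u=0$, if $m$ is bounded in terms of $a$, or if $\Lambda>2^{\eta m}$. So we assume that $u\ge1$, that $m$ is large in terms of $a$ alone, and that $\Lambda\le2^{\eta m}$. In particular $\kappa\le m$ and $u\ge\theta m/4000$.

\medskip
{\sl The extension $S$.}
Let $S_0$ have the rows $s_i$, with the exceptional rows replaced by zero. The sum of $|(S_0)_{ij}|^a$ is at most $d\Lambda^a$, so at most $N/m$ columns of $S_0$ have $\ell_a$-norm above $2m^2\Lambda$. Replace these columns by zero and call the result $S$. All columns of $S$ have $\ell_a$-norm at most $2m^2\Lambda\le\Lambda^4$.

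The matrix with rows $h_i$ is $R(I-W^w)^*$. Replace the same rows and columns of it by zero, to get a matrix $\tilde S$ with $\|\tilde S\|\le2$. Let $F=S-\tilde S$. By Lemma \ref{lem:lift}, $S$ and $F$ are entrywise no larger than $\tilde S$ in modulus, so their rows and columns have $\ell_2$-norm at most 2. The entries of $F$ are also at most $4m\Lambda2^{-\alpha m/2}$ in modulus. With $a'$ conjugate to $a$, we get
\[
\|Fe_l\|_{a'}\le\|Fe_l\|_2^{1-2\alpha}\|Fe_l\|_\infty^{2\alpha}\le4m\Lambda2^{-10\eta m}.
\]
Hence $|\langle Se_j,Fe_l\rangle|\le4m\Lambda^52^{-10\eta m}\le2^{-2\eta m}$ for all $j,l$. For any $x\in\R^d$,
\[
\|Sx\|_2^2=\langle Sx,\tilde Sx\rangle+\langle Sx,Fx\rangle\le2\|Sx\|_2\|x\|_2+2^{-2\eta m}\|x\|_1^2,
\]
and therefore
\begin{equation}\label{eq:upper}
\|Sx\|_2\le2\|x\|_2+2^{-\eta m}\|x\|_1.
\end{equation}

For a nonexceptional $i$, the vector $x=(I-W)s_i-g_i$ has $\|x\|_a\le4\Lambda$, because $[W]=\sqrt2$. Since $1-a/2\ge\alpha$, Lemma \ref{lem:lift} gives
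\[
\|x\|_2\le\|x\|_a^{a/2}\|x\|_\infty^{1-a/2}\le4m\Lambda2^{-5\eta m}.
\]
By (\ref{eq:gap}), $\|Ps_i-v_i\|_2\le2^{-\eta m}$. Consequently $SP=R+J+\mathcal E$, where $J$ accounts for the discarded rows and columns and has rank at most $2N/m$, while $\|\mathcal E\|_F^2\le2^{-2\eta m}d$. At most $4\kappa^22^{-2\eta m}d\le N/m$ singular values of $\mathcal E$ exceed $1/(2\kappa)$. Also $\|Rv\|_2\ge\|v\|_2/\kappa$ on $V$. So $V$ has a subspace $V_0$ of codimension at most $3N/m\le N/4$ such that
\begin{equation}\label{eq:lower}
\|Sv\|_2\ge\frac1{2\kappa}\|v\|_2\qquad(v\in V_0).
\end{equation}
Put $M=S^*S$ and $\lambda_0=1/(4\kappa^2)$. By (\ref{eq:lower}), at most $2N$ eigenvalues of $M$ are below $\lambda_0$.

\medskip
{\sl The kernel of $S$ overlaps the range of $Q$.}
For $1\le l\le m$, let $Y_l=\frac1l\sum_{r=0}^{l-1}W^r$. Then
\[
Y_lQ=Q,\qquad\|Y_l\|\le1,\qquad\|Y_l\|_F^2=d/l,\qquad[Y_l]\le2^{l/2}.
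\]
Applying (\ref{eq:upper}) to the columns of $Y_l$ with $l=\lceil\eta m\rceil$, we find
\[
\|SQ\|_F^2\le\|SY_l\|_F^2\le\Big(2\sqrt{d/l}+2^{l/2-\eta m}\sqrt d\Big)^2\le\frac{9d}l\le\frac{18N}\eta.
\]
So the range of $Q$ has a subspace $Z_0$ of codimension at most $N/4$ on which $\|Sz\|_2^2\le(72/\eta)\|z\|_2^2$.

As $S$ has only $p$ rows, its kernel has dimension at least $N$. The vectors $x\in\ker S$ with $Px\in V_0$ and $Qx\in Z_0$ thus form a space of dimension at least $N/2$. For such $x$, (\ref{eq:lower}) yields
\[
\|Px\|_2^2\le4\kappa^2\|SPx\|_2^2=4\kappa^2\|SQx\|_2^2\le\frac{288\kappa^2}\eta\|Qx\|_2^2,
\]
so $\|Qx\|_2^2\ge2\theta\|x\|_2^2$. If $\Pi$ is the orthogonal projection onto $\ker S$, it follows that
\begin{equation}\label{eq:overlap}
\|\Pi Q\|_F^2\ge\theta N.
\end{equation}

\medskip
{\sl A polynomial that isolates the kernel.}
Let $\nu=\lceil2\kappa\ln(16000/\theta)\rceil$, let $T_\nu$ be the Chebyshev polynomial of degree $\nu$, and put
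\[
f(\lambda)=T_\nu\Big(\frac{16+\lambda_0-2\lambda}{16-\lambda_0}\Big)\Big/\,T_\nu\Big(\frac{16+\lambda_0}{16-\lambda_0}\Big)=\sum_{l=0}^\nu f_l\lambda^l.
\]
The denominator is at least $\frac12\big(\frac{4+\sqrt{\lambda_0}}{4-\sqrt{\lambda_0}}\big)^\nu\ge\frac12e^{\nu/(4\kappa)}$. Hence
\begin{equation}\label{eq:f}
f(0)=1,\qquad|f|\le1\mbox{ on }[0,16],\qquad f^2\le\frac\theta{4000}\le\frac um\mbox{ on }[\lambda_0,16].
\end{equation}
All roots of $f$ are positive, so $\sum_l|f_l|=f(-1)\le T_\nu(1.2)\le3^\nu$.

Let $\Pi_0$ be the spectral projection of $M$ for $[0,16]$. We claim that there is a matrix $G$ with
\begin{equation}\label{eq:G}
\|\Pi_0(G-f(M))\|_F\le\tfrac12\sqrt{\theta N},\qquad[G]\le\Lambda^E,
\end{equation}
where $E\ge10$ depends only on $\kappa$ and $a$, and $E=10\nu$ if $a=1$. For $a=1$ we have $[S]\le\Lambda^4$, and $G=f(M)$ works because $3^\nu\Lambda^{8\nu}\le\Lambda^{10\nu}$.

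For $a>1$ we truncate each successive factor more finely. Let $S_\tau$ keep the entries of $S$ of modulus above $\tau>0$. Then
\[
[S_\tau]\le4/\tau,\qquad\|S-S_\tau\|_F^2\le\tau^{2-a}\Lambda^ad\le\tau^{2-a}\Lambda^4N.
\]
Put $\delta=\frac12\sqrt\theta\,48^{-\nu}$ and $G_0=I$. For $0\le l<2\nu$, let $G_{l+1}=S_{\tau_l}G_l$ if $l$ is even and $G_{l+1}=S_{\tau_l}^*G_l$ if $l$ is odd, where $\tau_l$ is chosen so that
\[
\|S-S_{\tau_l}\|_F\,[G_l]\le\delta\sqrt N.
\]
Since $\Lambda\ge2$, induction shows that $1/\tau_l$ and $[G_{l+1}]$ can be kept below powers of $\Lambda$ whose exponents depend only on $\kappa$ and $a$.

Let $\Pi_0'$ be the spectral projection of $SS^*$ for $[0,16]$, so that $\Pi_0'S=S\Pi_0$ has norm at most 4. Define
\[
\epsilon_{2l}=\|\Pi_0(G_{2l}-M^l)\|_F,\qquad\epsilon_{2l+1}=\|\Pi_0'(G_{2l+1}-SM^l)\|_F.
\]
Then $\epsilon_0=0$ and $\epsilon_{l+1}\le4\epsilon_l+\delta\sqrt N$, so $\epsilon_l\le4^l\delta\sqrt N$. The matrix $G=\sum_lf_lG_{2l}$ therefore satisfies (\ref{eq:G}).

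\medskip
{\sl Conclusion.}
Suppose that $\Lambda^E\le2^{u/2}$, and let $X=GY_u$, so that $[X]\le2^u$. Separating the eigenvalues of $M$ below $\lambda_0$ from the others and using (\ref{eq:f}), we have
\[
\|\Pi_0f(M)Y_u\|_F^2\le2N+\frac um\cdot\frac du=4N.
\]
With (\ref{eq:G}) this gives $\|\Pi_0X\|_F\le\frac94\sqrt N$. On the other hand, $u\le\eta m/2$ and (\ref{eq:upper}) give
\[
\|(I-\Pi_0)X\|_F\le\tfrac14\|SX\|_F\le\tfrac12\|X\|_F+\tfrac14\sqrt N.
\]
Adding the two estimates shows that $\|X\|_F\le5\sqrt N$. Now apply Lemma \ref{lem:unc}, with $8u$ in place of $u$, to the rows of $X$:
\begin{equation}\label{eq:small}
\|XQ\|_F^2\le\frac{200u}mN+2^{-2u}d\le\frac{\theta N}{10}+\frac{\theta N}{10}.
\end{equation}
For the last term we used $2^{-2u}\le\Lambda^{-4E}\le m^{-40}$ and $\theta\ge2000/m$.

However, $XQ=GQ$, $\Pi\Pi_0=\Pi$ and $\Pi f(M)=\Pi$. By (\ref{eq:overlap}) and (\ref{eq:G}),
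\[
\|XQ\|_F\ge\|\Pi GQ\|_F\ge\|\Pi Q\|_F-\tfrac12\sqrt{\theta N}\ge\tfrac12\sqrt{\theta N},
\]
which contradicts (\ref{eq:small}). Hence
\[
\log\Lambda>\frac u{2E}\ge\frac{\theta m}{8000E}.
\]
For $a=1$ we have $\theta=1/(24000\kappa^2)$ and $E=10\nu=O(\kappa\log2\kappa)$, which gives the stated constant.
\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $A$ attain $K=K(\kappa)\ge1$. By (\ref{eq:transpose}), $\sum_i\|g_i\|_0=Kd$. So all but at most $N/m$ of the $g_i$ are $k$-sparse with $k=\lfloor2m^2K\rfloor$. By Lemma \ref{lem:lift}, the corresponding $s_i$ are $mk^2$-sparse. These $g_i$ and $s_i$ have $\ell_1$-norm at most $2\sqrt m\,k\le4m^3K$. Lemma \ref{lem:main} with $a=1$ and $\Lambda=4m^3K$ gives the lower bound, since $m\le\log p\le2m$.

For the upper bound we may assume $\kappa\ge4$, as otherwise $A=I$ suffices. Put
\[
\ell=\min(\lfloor\kappa/2\rfloor,m),\qquad b=\lceil2m/\ell^3\rceil.
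\]
Then $\ell\ge2$, $\ell b\le2m$ and $b\le1+54m/\kappa^3$. Call $\{0,\dots,\ell b-1\}\subset\{0,\dots,2m-1\}$ the window, and cut it into $\ell$ consecutive blocks of length $b$. Let $\Delta$ be the $(2m-1)\times2m$ matrix whose rows are:
\begin{enumerate}
\item for each block, an orthonormal basis of the vectors supported on that block with sum zero;
\item the $\ell-1$ differences of the $\ell_2$-normalized indicators of adjacent blocks;
\item the coordinate vectors outside the window.
\end{enumerate}
The three groups span mutually orthogonal spaces. The singular values of the second group are $2\sin(\pi i/2\ell)$ for $1\le i<\ell$, and these lie in $[1/\ell,2]$.

Let $z\in\R^{2m}$ have sum zero. Write $z=z_0+z_1+z_2$, where $z_0$ is a multiple of the indicator of the window, $z_1$ is supported on the window with sum zero, and $z_2$ is supported outside it. The sums of $z_0$ and $z_2$ cancel, so the Cauchy--Schwarz inequality gives
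\[
\|z_0\|_2^2+\|z_2\|_2^2\le\frac{2m}{\ell b}\|z_2\|_2^2\le\ell^2\|z_2\|_2^2.
\]
Since $\|\Delta z\|_2^2\ge\ell^{-2}\|z_1\|_2^2+\|z_2\|_2^2$, we obtain
\begin{equation}\label{eq:Delta}
\ell^{-1}\|z\|_2\le\|\Delta z\|_2\le2\|z\|_2.
\end{equation}

Put $U_0=I$ and $U_t=H_t\cdots H_1$. The range of $Q$ consists of the vectors $(U_t\xi)_t$ with $\xi\in\R^N$, so $V=\{v:\sum_tU_tv_t=0\}$. For each row $i$ of $\Delta$ choose $t(i)$ in its support, and define
\[
A\beta=\frac12\Big(U_{t(i)}\sum_t\Delta_{it}U_tv_t\Big)_{1\le i\le2m-1},\qquad v=D^*\beta.
\]
This is a $p\times p$ matrix, and (\ref{eq:Delta}) shows that $A\in\A_{2\ell}\subset\A_\kappa$. Each column of $\Delta$ has at most $b+1$ nonzero entries. When $\Delta_{it}\ne0$, the matrix $U_{t(i)}U_t$ is a product of fewer than $2b$ of the $H$'s, so its columns are $4^b$-sparse. Therefore
\[
\|A\beta_j\|_0\le3(b+1)4^b\le3\cdot8^b\le24\,p^{162/\kappa^3}
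\]
for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lq}]
The entries of $A\beta_j$ are at most 2 in modulus, so the case $q<1$ follows from the case $q=1$. Let $1\le q<2$, and let $\mu$ be the average in the theorem. By (\ref{eq:transpose}), all but at most $N/m$ indices $i$ satisfy $\|g_i\|_q^q\le2m^2\mu$, and hence $\|g_i\|_q\le2m^2(1+\mu)$.

Put $\rho=1/q-1/2$, and define $a\in(q,2)$ by $1/a-1/2=\rho/3$. The elementary bound $\sigma_k(g_i)\le k^{-\rho}\|g_i\|_q$ and Lemma \ref{lem:lift} give
\[
\sigma_{m4^l}(s_i)\le m2^{-l\rho}\|g_i\|_q\qquad(l\ge0).
\]
Order the entries of $s_i$ by decreasing magnitude. Apply H\"older's inequality to the first $m$ entries and to each group with ranks in $(m4^l,m4^{l+1}]$. This yields
\[
\|s_i\|_a\le2\sqrt m+\sum_{l\ge0}(m4^{l+1})^{\rho/3}\,m2^{-l\rho}\|g_i\|_q\le C_qm^4(1+\mu)
\]
for the indices above, with $C_q\ge2$ depending only on $q$. Also $\|g_i\|_a\le\|g_i\|_q$. Lemma \ref{lem:main} now gives $C_qm^4(1+\mu)\ge2^{c(\kappa,a)m}$. Since $\log p\le2m$, the theorem follows.
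\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cs}]
The first statement is the D-RIP theorem quoted at the beginning, with $k=3$. For the second, suppose that $x=A\beta_j$ has more than $n$ nonzero entries. Then some $x'\ne0$ supported within the support of $x$ satisfies $\Phi A^{-1}x'=0$. The function $\epsilon\mapsto\|x+\epsilon x'\|_1$ is affine near $0$, so $\beta_j$ is not the unique minimizer. Thus $n\ge\max_j\|A\beta_j\|_0\ge K(\kappa)$.
\end{proof}

\section*{Acknowledgement}
Several ingredients are borrowed. The range of $Q$ is the space of history states of a circuit, in the sense of Feynman and Kitaev \cite{KSV}; the circuit here is the fast Walsh--Hadamard transform run twice. Sparse positive semidefinite matrices with a large kernel of dense vectors were used for lower bounds in \cite{KKMR}. Lemma \ref{lem:unc} is an uncertainty principle of the kind found in \cite{DH}. The use of polynomial approximation to localize functions of a sparse, well-conditioned matrix goes back at least to \cite{DMS}.

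\end{document}
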